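# Performance Limits of Efficient Algorithms for the Stochastic Multiple-Choice Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the stochastic multiple-choice knapsack problem, a decision maker has $T$ time steps to fill a knapsack. She picks at most one of $K$ random items per step, and sees its value and weight only afterwards. Dynamic programming solves this problem exactly but slowly, so we ask how much value must be given up if each step is allowed only polynomial computation. We prove that every deterministic algorithm of this kind loses $T^{\Omega(1)}$ against the optimal policy in the worst case, even when the distributions are known and the values lie in $[0,1]$. This bound needs no complexity assumption. Under the Strong Exponential Time Hypothesis, the exponent is at least $1/2$. Conversely, we give such an algorithm with loss $T^{1-\Omega(1)}$ for arbitrary weights. Behind these results is a characterisation of the offline problem: up to polynomial factors in the input length, approximating the optimum to relative error $\varepsilon$ takes deterministic time $(1/\varepsilon)^{\Theta(1)}$.

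## 1 Introduction

Knapsack problems ask how a limited capacity should be divided among competing items. In their stochastic versions, the weight of an item becomes known only after it has been chosen. A solution is then a policy that reacts to the remaining capacity. If the policy runs in real time, as on a battery-powered robot, the computation available before each decision is limited too.

[Tran-Thanh *et al.*, 2015] studied this trade-off for the stochastic multiple-choice knapsack problem (S-MCKP), with $K$ items, capacity $C$, horizon $T$, values at most $V$ and weights at most $W$. They measure an algorithm by its *performance loss*, the expected value it gives up relative to the optimal policy. Their algorithm OPT-S-MCKP has no loss, but solves $O(KTC)$ Bellman equations. Their algorithm FR-S-MCKP has polynomial cost per step, and its stated loss is of order $\rho W\sqrt{T\log T}$, where $\rho$ is the largest ratio of mean value to mean weight.

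This leaves two questions. First, is a loss polynomial in $T$ a weakness of one heuristic, or does every fast algorithm suffer it? With known distributions there is nothing to learn, so statistical lower bounds do not apply. Second, can a fast algorithm guarantee sub-linear loss at all when the weights are unrestricted? If large weights occur rarely, the bound above can exceed the trivial bound $VT$.

We answer both questions. Our contributions are as follows:

- We prove unconditionally that every deterministic algorithm with polynomial cost per step has worst-case loss $VT^{\Omega(1)}$ (Theorem 4). Under the Strong Exponential Time Hypothesis (SETH), the exponent cannot be below $1/2$ (Theorem 5).
- We propose B-S-MCKP, a fully polynomial-time approximation scheme (FPTAS) that respects $C$ and $T$ exactly when both are written in binary (Theorem 1). It gives loss $VT^{1-\Omega(1)}$ at polynomial cost per step, for arbitrary weights (Theorem 2).
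- We show that the polynomial dependence of this scheme on $1/\varepsilon$ is unconditionally necessary, and that S-MCKP is EXPTIME-complete (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm, and Sections 5 and 6 prove the lower bounds.

## 2 Related Work

S-MCKP is a full-information, single-resource relative of bandits with knapsacks [Badanidiyuru *et al.*, 2013]. For related allocation problems, re-solving a linear program gives a loss bounded in $T$ [Vera *et al.*, 2021; Chen *et al.*, 2024]. However, these bounds depend on the distributions, so they do not control the worst case. [Tran-Thanh *et al.*, 2015] also conjectured an $\tilde O(\sqrt T)$ bound for G-S-MCKP, which picks the item that would be best if repeated until the end. That rule can have linear loss. With deterministic values $20,21,30$, weights $1,2,3$ and $C=2T$, it always picks the second item. Alternating the other two earns $25T$.

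Among approximation schemes, the framework of [Halman *et al.*, 2014] handles monotone dynamic programs in time polynomial in $T$, rather than $\log T$. For the unbounded stochastic knapsack, which has no horizon, [Li and Yuan, 2013] give an FPTAS that enlarges the capacity. [Jiang and Zhao, 2019] give an FPTAS for the covering version and leave the maximisation version open. With positive weights, that version is the case $T=C$ of Theorem 1. We borrow the rounding of monotone functions from Halman *et al.*, and the idea of inserting blocks of items in advance from Jiang and Zhao (see also [Bhalgat *et al.*, 2011]). Surplus copies do little harm in a covering problem, but here they may overflow the knapsack. Lemma 2 removes this obstacle.

On the side of hardness, [Dean *et al.*, 2008] prove PSPACE-hardness for some questions about the 0-1 stochastic knapsack. EXPTIME-completeness is known for countdown games [Jurdziński *et al.*, 2008], for stateless robot games [Arul and Reichert, 2013], and for cost and finite-horizon problems in Markov decision processes [Haase and Kiefer, 2015; Balaji *et al.*, 2019]. These results concern an adversary or exact optimality. To obtain a performance loss we need a substantial gap in expected value, in a model that has no control states. We take the gap from the interactive proofs of [Goldwasser *et al.*, 2015], and replace control states by random audits. Encoding a tape by tokens and packing counters into digits are standard devices.

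## 3 The S-MCKP Model

An instance $I$ consists of integers $C$ and $T$ and of $K$ items. Item $k$ has an explicitly listed rational distribution of a value $v_k\in[0,V]$ and an integer weight $w_k\ge0$. Let $\mu_k=\mathbb E[v_k]$, and let $W_k$ be the largest possible weight of item $k$. All numbers are in binary, and $|I|$ is the input length. At each step the decision maker chooses one item or skips. All $K$ value-weight pairs are then drawn independently and revealed.

Let $r_k(c)$ be the expected reward of item $k$ at remaining capacity $c$. Three treatments of overflow are in use:

- **Strict rule.** The capacity must hold almost surely, so item $k$ is allowed only if $c\ge W_k$. Here $r_k(c)=\mu_k\mathbf 1[c\ge W_k]$.
- **No-credit rule.** An overflowing item ends the process and earns nothing. Here $r_k(c)=\mathbb E[v_k\mathbf 1[w_k\le c]]$.
- **Credit rule.** The item that exhausts the capacity still earns its value. Here $r_k(c)=\mu_k\mathbf 1[c\ge1]$.

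The strict rule is the definition of S-MCKP in Eq. (1) of [Tran-Thanh *et al.*, 2015], and is our default. The second rule is that of [Dean *et al.*, 2008], and the third appears in the Bellman equations of OPT-S-MCKP.

In each case $r_k$ is non-decreasing and vanishes for $c<0$. The optimum is $\mathrm{OPT}=G(C,T)$, where $G(c,0)=0$ and

$$G(c,t)=\max\Big\{G(c,t-1),\ \max_k\big(r_k(c)+\mathbb E\,G(c-w_k,t-1)\big)\Big\}.\tag{1}$$

The function $G$ is non-decreasing in both arguments. In particular, an item that the strict rule forbids is never better in Eq. (1) than skipping.

The *loss* of an algorithm is OPT minus its expected total value. We call an algorithm *efficient* if it is deterministic and performs $|I|^{O(1)}$ operations in each time step, including the first. It may keep all its results in memory from one step to the next.

## 4 An Efficient Algorithm for Arbitrary Weights

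We first describe B-S-MCKP (Section 4.1) and then analyse it (Section 4.2). This section applies to all three rules.

### 4.1 Batch-based Approximation

Given $\varepsilon\in(0,1]$, set

$$M=\lceil4/\varepsilon\rceil,\quad J=\lfloor\log_2T\rfloor,\quad A=2K(J+1)M^2,\quad R=KMA(J+2).$$

We measure time in units of $\Delta=\max\{1,\lfloor T/(MR)\rfloor\}$ steps. There are $N=\lfloor T/\Delta\rfloor\le2MR$ units available.

For $0\le j\le J$, the *batch* $(k,j)$ chooses item $k$ in $2^j$ consecutive steps and is charged $u_j=\lceil2^j/\Delta\rceil$ units. Let $S_{k,j}$ be its total weight. Its expected reward $f_{k,j}(c)$ satisfies $f_{k,0}=r_k$ and

$$f_{k,j+1}(c)=f_{k,j}(c)+\mathbb E f_{k,j}(c-S_{k,j}).\tag{2}$$

The best value $F(c,u)$ obtainable from batches within $u$ units satisfies $F(c,0)=0$ and

$$F(c,u)=\max_{(k,j):\,u_j\le u}\big\{f_{k,j}(c)+\mathbb E F(c-S_{k,j},u-u_j)\big\}.\tag{3}$$

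Below, the *distance* between two distributions is the largest difference between their distribution functions. B-S-MCKP proceeds as follows.

**Initialisation:** Set $\eta=\varepsilon/(64N(J+N))$. Approximate each $S_{k,j}$ to distance $\eta$, using Lemma 3 below.

**Solving the equations:** Evaluate Eqs. (2) and (3) with these approximations, keeping only the leading $\lceil\log_2(1/\eta)\rceil+1$ binary digits of every result. Store each function of $c$ by its breakpoints. Set $(c,u)=(C,N)$.

**Iterative steps:**

1. Choose a batch that maximises the approximate right-hand side of Eq. (3).
2. Play it, skipping any copies that the strict rule forbids, and update $(c,u)$. Stop if $u=0$ or $c<0$. Otherwise return to Step 1.

**Theorem 1** *B-S-MCKP earns at least $(1-\varepsilon)\mathrm{OPT}$, and estimates OPT within a factor $1\pm\varepsilon$. Solving the equations and choosing all the batches takes time $(|I|/\varepsilon)^{O(1)}$.*

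**Theorem 2** *There is a constant $\alpha_1>0$ and an efficient algorithm whose loss on every instance is $O(T^{-\alpha_1}\mathrm{OPT})$, and hence $O(VT^{1-\alpha_1})$.*

The constants in Theorem 2 are absolute, so the guarantee does not depend on the weights.

### 4.2 Performance Analysis

We need three lemmas. The first lets us shorten the horizon.

**Lemma 1** *If $T'\le T$, then $G(C,T')\ge(T'/T)\,G(C,T)$.*

*Proof.* Simulate an optimal policy for horizon $T$. Carry out only a uniformly random set of $T'$ of its steps, and feed it privately sampled weights in the others. The true capacity is never below the simulated one, so each executed step earns at least its simulated reward. ∎

The second lemma shows that few batches suffice. The intuition is that we omit a small fraction of the copies that the optimal policy uses. The capacity they would have taken usually covers the copies that we insert too early.

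**Lemma 2** *For $T'\le T$, some randomised policy plays at most $R$ batches, with at most $T'$ copies in total, and earns at least $(1-2/M)\,G(C,T')$.*

*Proof.* Let $\pi$ be an optimal policy from Eq. (1) for horizon $T'$, and let $g=G(C,T')$. Draw independent weights $X_{k,1},X_{k,2},\dots$ for each item, so that the $i$-th use of item $k$ by $\pi$ has weight $X_{k,i}$. Independently, draw a uniform residue $\zeta$ modulo $M$. Call copy $(k,i)$ a *ghost* if $i\equiv\zeta\pmod M$, and *real* otherwise. Let $j(i)$ be the largest $j\ge1$ with $MA2^j<i$, or $0$ if there is none.

We simulate $\pi$. When it requests a ghost, we sample the weight privately. When it requests a real copy $(k,i)$ that has not yet been inserted, we insert the next $2^{j(i)}$ real copies of $k$ as one batch, starting with this copy. We reveal each weight to $\pi$ only when it is requested. Copies that are inserted but not yet requested are *surplus*.

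*Counting.* For each item, at most $2MA$ batches have $j=0$, and at most $MA$ batches have any given $j\in\{1,\dots,J\}$. Thus there are at most $R$ batches. Suppose that item $k$ has surplus copies from a batch $(k,j)$. Then $j\ge1$, there are fewer than $2^j$ of them, and $\pi$ has already requested the $A2^j$ ghosts among the first $MA2^j$ copies. Hence we never insert more copies than $\pi$ requests.

*Capacity.* Let $Y_{k,j}$ be the total weight of those $A2^j$ ghosts. Let $Q_{k,j}$ be the function $y\mapsto\mathbb P(S_{k,j}>y)$ evaluated at $Y_{k,j}$. Its mean is the probability that one of $A+1$ independent copies of $S_{k,j}$ exceeds the sum of the others. By symmetry, this is at most $1/(A+1)$. Therefore

$$Q=\min\Big\{1,\sum_{k}\sum_{j=1}^J Q_{k,j}\Big\}\quad\text{satisfies}\quad\mathbb E[Q^2]\le\mathbb E[Q]\le\frac1{2M^2}.$$

Let $c_s$ and $c'_s$ be the simulated and true capacities just before step $s$ of $\pi$. Their difference $c'_s-c_s$ is the weight of the requested ghosts minus the weight of the surplus copies. Let $\mathcal F_s$ consist of $\zeta$ and the weights revealed to $\pi$ before step $s$. It determines which copies are surplus, and given $\mathcal F_s$ their weights are still independent with their original distributions. A union bound over the items gives

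$$\mathbb P(c'_s<c_s\mid\mathcal F_s)\le Q\quad\text{almost surely.}$$

*Reward.* Let $\phi_s=r_k(c_s)$ if $\pi$ chooses item $k$ at step $s$, and $\phi_s=0$ if it skips. This is determined by $\mathcal F_s$. The sum $\Phi=\sum_s\phi_s$ has mean $g$. By monotonicity, the conditional expected reward from any step onwards is at most $g$, so

$$\mathbb E[\Phi^2]\le2\sum_s\mathbb E\Big[\phi_s\sum_{s'\ge s}\phi_{s'}\Big]\le2g^2.$$

A real copy requested at step $s$ is inserted at a true capacity of at least $c'_s$. It therefore earns at least $\phi_s$ when $c'_s\ge c_s$. The run of $\pi$ is independent of $\zeta$, so ghosts account for an expected reward of $g/M$. By the Cauchy–Schwarz inequality, our expected reward is at least

$$g-g/M-\mathbb E[\Phi Q]\ge(1-2/M)\,g.\qquad∎$$

The third lemma supplies the distributions of the batch weights.

**Lemma 3** *Given a distribution on $d$ non-negative integers and an integer $b$ in binary, we can compute a distribution on the non-negative integers within distance $\eta$ of the sum of $b$ independent draws. The time is polynomial in the input length and $1/\eta$.*

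*Proof.* It suffices to reach distance $O(\eta)$. Replacing a distribution by $\lceil1/\theta\rceil$ equally likely quantiles costs distance at most $\theta$, and distances add under convolution. Thus a sum of $z$ draws can be approximated in time polynomial in the input length, $z$ and $1/\eta$. This settles the case $b\le2z_0$, where $z_0=\lceil d\eta^{-3}\rceil$.

Otherwise, call an atom *rare* if its probability is below $1/(b\eta^2)$. The number $Z$ of rare draws is binomial with mean at most $d\eta^{-2}$, so $\mathbb P(Z>z_0)\le\eta$. Condition on $Z=z\le z_0$, and approximate the sum of the rare draws as above.

The other $b-z\ge b/2$ draws are independent of these. They come from a distribution whose atoms each have probability at least $1/(b\eta^2)$. If it has one atom, their sum is constant. Otherwise, let $\sigma^2$ be its variance and $D$ its largest deviation from the mean. Then $\sigma^2\ge D^2/(b\eta^2)$, and its third absolute central moment is at most $D\sigma^2$. By the Berry–Esseen theorem, the sum is within distance

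$$D/(\sigma\sqrt{b-z})\le\sqrt2\,\eta$$

of the normal distribution with the same mean and variance. Rounding that normal variable up to a non-negative integer does not increase the distance.

Finally, we convolve the two parts and mix over $z\le z_0$. The binomial probabilities and the normal distribution function can be evaluated to the required accuracy in polynomial time. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $T'=T-\lfloor T/M\rfloor$. Rounding its batches up to whole units adds at most $R(\Delta-1)\le\lfloor T/M\rfloor$ steps, so they fit into $N$ units. Together with Lemma 1, this gives

$$(1-3\varepsilon/4)\,\mathrm{OPT}\le F(C,N)\le\mathrm{OPT}.$$

Next we bound the numerical error. Let $f\ge0$ be non-decreasing, and let $S,\hat S\ge0$ be within distance $\eta$. Integrating over the level sets of $f$ shows that

$$|\mathbb Ef(c-S)-\mathbb Ef(c-\hat S)|\le\eta f(c).$$

In both Eq. (2) and Eq. (3), the relevant $f(c)$ is at most the left-hand side. So each level of the recursion adds a relative error of at most $\eta$ from the distributions, and at most $\eta$ from the rounding. By induction, every computed function is within a factor $e^{\pm\theta}$ of the exact one, where $\theta=4(J+N)\eta=\varepsilon/(16N)$. This proves the claim about the estimate.

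Likewise, each option in Eq. (3) is evaluated within $2\theta F(c,u)$, so the chosen batch is within $4\theta\,\mathrm{OPT}$ of the best one. Skipping forbidden copies loses no reward and only leaves more capacity. Summing over at most $N$ batches, the algorithm earns at least

$$F(C,N)-4\theta N\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

All computed functions are non-decreasing in $c$. Their positive values lie between $r_{\min}/2$ and $2TV$, where $r_{\min}$ is the least positive value of any $r_k$. After rounding, each has polynomially many values, and its breakpoints can be found by binary search. Since $N\le2MR$, the running time follows. ∎

*Proof of Theorem 2.* Let the time bound of Theorem 1 be $(|I|/\varepsilon)^a$ for an integer $a$. Set $\varepsilon=1/\lfloor T^{1/(a+1)}\rfloor$, so that $\varepsilon^{-a}\le\varepsilon T$. Run B-S-MCKP for horizon $T-\varepsilon^{-a}$. Perform up to $|I|^a$ of its operations in each step, and skip the step if they do not complete the pending decision. At most $\varepsilon^{-a}$ steps are skipped in this way. By Lemma 1 and Theorem 1, the loss is at most $2\varepsilon\,\mathrm{OPT}$. ∎

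## 5 Hardness of Approximating the Optimum

We now show that a knapsack can carry out an exponentially long computation while keeping a gap in expected value. We describe the construction in Section 5.1 and analyse it in Section 5.2.

### 5.1 The Filling Game

A *filling game* consists of a target $C_0$ and a list of distributions on the positive integers. The player repeatedly chooses a distribution and draws a weight from it. She wins if the running total ever equals $C_0$. Let $\omega$ be her best winning probability, and let $m$ be the smallest weight. We call the game *regular* if $2\le m\le C_0$, all weights are at most $3m/2$, and there are at most $m/2$ distributions.

**Lemma 4** *Let $\mathcal L$ be a language decidable in time $2^{O(n)}$. From a word $x$ of length $n$, we can construct in polynomial time a regular filling game and a number $\gamma$, with $1/\gamma$ an integer and $C_0/\gamma\le2^{O(n)}$, such that*

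$$x\in\mathcal L\Rightarrow\omega=1,\qquad x\notin\mathcal L\Rightarrow\omega\le1-\gamma.$$

*Each distribution has at most three atoms.*

We use the following result of [Goldwasser *et al.*, 2015]: *every language in P has a public-coin interactive proof with perfect completeness and soundness error $1/2$, whose verifier runs in polynomial time and logarithmic space.*

Apply it to $\mathcal L$ padded to exponential length, and simulate the verifier on one tape. We obtain a fixed machine that uses $s=O(n)$ cells and always halts within $H=2^{O(n)}$ steps. At each step the prover, who sees the whole history, chooses a *move* available for the current state and symbol. A fair coin then selects one of the move's two results, which may coincide. If $x\in\mathcal L$, some prover makes the machine accept surely. Otherwise, every prover succeeds with probability at most $1/2$.

**Tokens.** We use a *state token* for each pair of a state and a head position, and a *symbol token* for each pair of a symbol and a cell. Number these tokens $0,\dots,D-1$, where $D=O(n)$, and identify a set of tokens with the integer having those one-bits. A configuration then has $s+1$ one-bits. A move at a given cell removes a two-token set $e$, and adds one of two two-token sets $e_0,e_1$.

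**Counters.** We first describe the game on four integer counters $(t,f,r,z)$, which may become negative. They start at $(t_0,1,s+1,z_0)$, where $t_0=H+s+2$ and $z_0$ is the initial configuration. The player wins if all four are zero at once. Every action is always available and subtracts $1$ from $t$. With $\delta=1/(4H)$, the other effects are as follows.

| Action | Amount subtracted from $(f,r,z)$ |
|---|---|
| Wait | $(0,0,0)$ |
| Close | $(1,0,0)$ |
| Clear $\tau$, for a symbol token or accepting state token $\tau$ | $(0,1,2^\tau)$ |
| Move $(e,e_0,e_1)$ | $(0,0,e-e_0)$ or $(0,0,e-e_1)$, each with probability $(1-\delta)/2$; otherwise $(1,2,e)$ |

We call the last outcome an *audit*. The counter $f$ permits only one audit. As we show below, an audited illegal move forces the player to risk a second one.

**Weights.** Let $B=8t_02^D$. We encode $(t,f,r,z)$ as $tB^3+fB^2+rB+z$. The target $C_0$ is the code of the starting vector, and the weights are the codes of the subtracted vectors.

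### 5.2 Analysis of the Game

*Proof of Lemma 4.* Every weight is within $B^3/(4t_0)\le B^3/16$ of $B^3$, and there are $O(n)$ actions. So the game is regular (for short inputs, enlarge $H$ if necessary).

A total of $C_0$ uses at most $2t_0$ draws, after which $|f|,|r|,|z|\le(2t_0+1)2^D<B$. Reducing modulo $B$ repeatedly shows that the code is then zero only if all four counters are zero. Hence the filling game and the counter game are equivalent.

*Completeness.* If $x\in\mathcal L$, the player follows the successful prover until the machine accepts or an audit occurs. After acceptance, she clears all $s+1$ tokens and closes. After an audit, she clears the remaining $s-1$ symbol tokens. In both cases she waits until $t=0$, and wins.

*Soundness.* Let $\|z\|$ be the number of one-bits of $z$, with $\|z\|=\infty$ for $z<0$. For a token set $y$, we have

$$\|z-y\|\ge\|z\|-\|y\|.\tag{4}$$

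If $z\ge0$, equality holds only when $y\subseteq z$. Indeed, equality means that adding $y$ to $z-y$ causes no carry.

Call a position *bad* if $\|z\|>r$. The winning position is not bad. By Eq. (4), a bad position stays bad under waiting, closing, clearing and audits, so the player must use a move before she can win. Since $f$ never increases, we obtain two facts:

1. From a bad position with $f\le0$, she loses with probability at least $\delta$, because an audit of her next move makes $f$ negative.
2. From any bad position, she loses with probability at least $\delta^2$, because an audit of her next move leads to the first case.

Call the play *faithful* while the following conditions hold. Its moves form an unaudited run of the machine, $z$ is a subset of the current configuration containing the state token, and $r=\|z\|$. The play starts faithful. It remains so under waiting, closing, clearing a symbol token of $z$, and unaudited moves with $e\subseteq z$.

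A faithful position has $z\ne0$, so the player cannot win without ending faithful play. There are three ways to do so:

- A move with $e\subseteq z$ is audited. There are at most $H$ such moves, so this has probability at most $H\delta=1/4$.
- She clears an accepting state token of $z$. Her faithful moves define a prover, so for $x\notin\mathcal L$ this has probability at most $1/2$.
- She *cheats*, by clearing an absent token or using a move with $e\not\subseteq z$.

When she cheats, Eq. (4) is strict. Clearing an absent token therefore gives a bad position. An illegal move gives, with probability $\delta$, a bad position with $f\le0$. Either way, she then loses with probability at least $\delta^2$.

If $x\notin\mathcal L$, then with probability at least $1/4$ she cheats or never ends faithful play. The lemma follows with $\gamma=\delta^2/4$. ∎

**Theorem 3** *Under the strict rule and under the no-credit rule, deciding whether OPT reaches a given threshold is EXPTIME-complete. Moreover, there is a constant $\kappa>0$ such that no deterministic algorithm estimates OPT within a factor $1\pm\varepsilon$ in time $|I|^{O(1)}\varepsilon^{-\kappa}$. Both claims hold for items with deterministic values and at most three possible weights.*

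*Proof.* Turn each distribution of a regular game into an item whose value is its mean weight $\nu_k$, and set $C=T=C_0$. If $\omega=1$, a winning strategy never overflows and earns $C_0$ in expectation.

For an upper bound it suffices to treat the no-credit rule, whose rewards are at least those of the strict rule. We claim that for $c\ge1$,

$$r_k(c)\le\mathbb E\min\{c,w_k\}-\mathbb P(w_k>c).$$

This is immediate if $c<m$. Otherwise,

$$\mathbb E\min\{c,w_k\}-r_k(c)=\mathbb E\big[(c+\nu_k-w_k)\mathbf 1[w_k>c]\big],$$

and $c+\nu_k-w_k\ge m/2\ge1$. A play that misses the target either overflows from a positive capacity or leaves at least one unit unused. Summing the claim over the steps gives $\mathrm{OPT}\le C_0-(1-\omega)$.

Thus the two cases of Lemma 4 give $\mathrm{OPT}=C_0$ and $\mathrm{OPT}\le C_0-\gamma$. By padding, some EXPTIME-complete language is decidable in time $2^{O(n)}$, which proves hardness. Membership follows from Eq. (1).

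By the time hierarchy theorem, some language $\mathcal L^*$ is decidable in time $2^{O(n)}$ but not in time $O(4^n)$. Let its games satisfy $C_0/\gamma\le2^{\beta n}$. An estimate with $\varepsilon=\gamma/(3C_0)$ separates the two cases. For $\kappa=1/\beta$, this would decide $\mathcal L^*$ in time $n^{O(1)}2^n$, a contradiction. ∎

## 6 Lower Bounds on the Performance Loss

Theorem 3 does not yet imply a large loss. Its gap is smaller than the value of one item, and an algorithm could keep computing while the process runs. We therefore spread each value over many steps, and force an early choice that cannot be undone. This section uses the strict rule.

### 6.1 Forcing an Early Decision

Take a regular filling game with $\omega=1$ or $\omega\le1-\gamma$, where $1/\gamma$ is an integer. Let $\Gamma=C_0/\gamma$. Let $\lambda=O(\log\Gamma)$ be the least positive integer with $e^{\lambda/4}\ge900\lambda\Gamma$. For an integer $L\ge1$, set

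$$T=8\lambda\Gamma L,\qquad\sigma=T+1,\qquad C=\sigma(C_0+1),\qquad v=\gamma/L,$$

$$q=v/(2m),\qquad p=\lambda/T,\qquad U=vT-C_0/2+\gamma/4.$$

Since $vT=8\lambda C_0$, we have $C_0+1\le U\le vT$. The instance $I_L$ has three kinds of items, all with deterministic values:

- A **slow item** for each distribution of the game, with mean $\nu_k$. Its value is $q\nu_k\le v$. With probability $q$ its weight is $\sigma$ times a draw from that distribution, and otherwise it is $0$.
- The **opening item** has value $pU\le\lambda v$. Its weight is $\sigma$ or $C$, each with probability $p/2$, and otherwise $0$.
- The **steady item** has value $v$. Its weight is $C-T$ with probability $1/(50T^2)$, and otherwise $1$.

Thus we may take $V=\lambda v$. Zero weights are only a convenience: replacing each weight $w$ by $\sigma w+1$, and $C$ by $\sigma C+T$, leaves the allowed choices unchanged.

We say that a slow or opening item *fires* when its weight is non-zero. The opening item is allowed only while the knapsack is empty, and the steady item only before any chosen item has fired. The decision maker must therefore choose between playing the game and collecting $v$ per step, and the second option shrinks while she waits.

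Call a step *quiet* if no item fires, chosen or not, and the steady item has weight $1$. Our **test** runs a given algorithm on $I_L$ for $L$ quiet steps. It answers "$\omega=1$" exactly when the algorithm never chooses the steady item.

**Lemma 5** *If a possibly randomised algorithm has loss below $VL/(50\lambda)$ on $I_L$, then the test errs with probability below $1/3$. In particular, it is correct if the algorithm is deterministic.*

*Proof.* Put $Y=U+(C_0-1+\omega)/2$. Then $Y=vT+\gamma/4$ if $\omega=1$, and $Y\le vT-\gamma/4$ otherwise. Let $Y^*=\max\{Y,vT\}$.

In any step we may pay a slow or opening item only when it fires, without changing expected values. The opening item then pays $U$, and a slow item pays its weight divided by $\sigma$.

*The optimum is close to $Y^*$.* Repeating the steady item earns at least $vT-v/50\ge vT-\gamma/50$.

If $\omega=1$, we can instead choose the opening item until it fires. If its weight is $\sigma$, we then follow a winning strategy using slow items. With unlimited time this earns $U$ or $U+C_0$, with mean $Y$.

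The opening item fails to fire within $T/2$ steps with probability at most $e^{-\lambda/2}$. The winning strategy needs at most $C_0/m$ firings, and $T/2$ steps produce $2\lambda C_0/m$ firings on average. By the Chernoff bound, they produce too few with probability at most $e^{-\lambda/4}$. As $U+C_0\le9\lambda C_0$, the horizon costs at most $18\lambda C_0e^{-\lambda/4}\le\gamma/50$. Hence, in both cases,

$$\mathrm{OPT}\ge Y^*-\gamma/50.$$

*An upper bound for any algorithm.* While the knapsack is empty, we pay slow and opening items on firing. Consider the first step at which it ceases to be empty.

- Suppose the opening item fires. With probability $1/2$ the knapsack is full. Otherwise the capacity is $\sigma C_0$, only slow items are allowed, and their firings form a play of the filling game. They earn at most $C_0-(1-\omega)$ in expectation. The expected total is at most $Y$.
- Suppose a slow item fires. Only slow items remain allowed, so the expected total is at most $C/\sigma=C_0+1\le Y$.
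- Suppose the steady item is chosen with $t$ steps left. The opening item is no longer allowed, and all other values are at most $v$. The total is at most $vt$.

If the knapsack stays empty, nothing is paid. Each of these bounds is at most $Y^*$.

*The cost of a wrong answer.* There are at most $m/2$ slow items. So the first $L$ steps fail to be quiet with probability at most

$$L\big(mq/2+p+1/(50T^2)\big)\le1/4+1/8+1/50<1/2.$$

Suppose they are quiet and the test is wrong. If $\omega=1$, the steady item was chosen first, so the bound is at most $vT=Y^*-\gamma/4$. Otherwise, the knapsack is still empty after $L$ steps, so the bound is at most $\max\{Y,v(T-L)\}\le Y^*-\gamma/4$.

Thus, if the test errs with probability $\xi$, the loss is at least $\xi\gamma/8-\gamma/50$. By assumption it is below $VL/(50\lambda)=\gamma/50$. Hence $\xi<8/25<1/3$. ∎

### 6.2 Performance Analysis of Efficient Algorithms

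We can now state our main results.

**Theorem 4** *There is a constant $\alpha_0>0$ such that no efficient algorithm has loss at most $|I|^{O(1)}\,V\,T^{\alpha_0}$ on all instances of S-MCKP with known distributions.*

**Theorem 5** *Assuming SETH, the same holds with any $\alpha<1/2$ in place of $\alpha_0$. Assuming randomised SETH, this extends to randomised algorithms with polynomial cost per step.*

In particular, no efficient algorithm can guarantee a loss of $V$ times a polynomial in the input length, although OPT-S-MCKP has zero loss on every instance.

Both proofs start from the same observation. Suppose that an algorithm has cost $|I|^a$ per step and loss at most $|I|^aVT^\alpha$, where $0<\alpha<1$. Lemma 5 applies as soon as

$$L^{1-\alpha}>50\lambda\,|I_L|^a\,(8\lambda\Gamma)^\alpha.$$

Let $\ell$ be the description length of the game and $\gamma$. Since $|I_L|$ is polynomial in $\ell$ and $\log L$, the inequality holds for some $L=\Gamma^{\alpha/(1-\alpha)}\ell^{O(1)}$. The test simulates only $L$ steps, so it separates $\omega=1$ from $\omega\le1-\gamma$ in time

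$$\Gamma^{\alpha/(1-\alpha)}\,\ell^{O(1)}.\tag{5}$$

*Proof of Theorem 4.* Take $\mathcal L^*$ and $\beta$ from the proof of Theorem 3, and set $\alpha_0=1/(\beta+1)$. By Eq. (5), we could decide $\mathcal L^*$ in time $2^nn^{O(1)}$, a contradiction. ∎

*Proof of Theorem 5.* We use the following result of [Abboud *et al.*, 2019]: *under SETH, for every $\epsilon>0$ there is a $\delta>0$ such that Subset Sum with $n$ numbers and target $t$ cannot be solved in time $O(t^{1-\epsilon}2^{\delta n})$.* Their reduction also transfers hardness for randomised algorithms.

Fix a constant $k$, and split the numbers into groups $0,\dots,k-1$ of size at most $\lceil n/k\rceil$. Let $\Lambda=kt+1$ and $h=2k(k+1)^k$. For each group $i$ and each distinct subset sum $y\le t$ of that group, create the deterministic weight

$$\Lambda\big(h+(k+1)^i\big)+y.$$

Let the target be

$$C_0=\Lambda\Big(kh+\sum_{i<k}(k+1)^i\Big)+t.$$

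There are at most $k(t+1)\le\Lambda h/2$ weights, all in $[\Lambda h,3\Lambda h/2]$, so the game is regular.

Any $k-1$ weights total less than $C_0$, and any $k+1$ total more. Suppose that $k$ weights total $C_0$. Reducing modulo $\Lambda$ shows that their parts $y$ add up to $t$. Uniqueness of the base-$(k+1)$ expansion then shows that each group is used once. Conversely, a solution of the Subset Sum instance gives $k$ such weights. Thus $\omega=1$ if the instance is solvable, and $\omega=0$ otherwise.

We may therefore take $\gamma=1$, with $\Gamma=O_k(t)$ and $\ell=O_k(2^{n/k}\log 2t)$. For $\alpha<1/2$, we have $\alpha/(1-\alpha)<1$. Hence Eq. (5) is $O_k(t^{1-\epsilon}2^{bn/k})$ for constants $\epsilon>0$ and $b$ that do not depend on $k$. Choosing $k>b/\delta$ gives a contradiction. ∎

## 7 Conclusions

We have shown that polynomial cost per step forces a polynomial performance loss in S-MCKP, and that a sub-linear loss remains achievable for arbitrary weights. The best exponent of $T$ lies strictly between $0$ and $1$ unconditionally, and is at least $1/2$ under SETH. For the offline problem, B-S-MCKP is an FPTAS, and its polynomial dependence on $1/\varepsilon$ cannot be avoided.

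The exact exponent remains open. We have not optimised B-S-MCKP, whose running time has a high degree, and we do not know whether an efficient algorithm can achieve loss $\tilde O(V\sqrt T)$ for arbitrary weights. Our loss lower bounds also use the strict rule and rare large weights. They do not cover the other two overflow rules, or instances in which $\rho W/V$ is bounded.
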